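\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\allowdisplaybreaks[4]
\def\bE{\mathbb{E}}
\def\bP{\mathbb{P}}
\def\N{\mathbb{N}}
\def\HK{\mathcal{H}_K}
\def\V{\mathcal{V}}
\def\cP{\mathcal{P}}
\def\Tr{{\rm Tr}}
\def\eps{\varepsilon}

\title{Sharp Limits on Fast and Strong Convergence\\ of Online Learning Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guo and Shi showed that the capacity condition $\Tr(L_K^\beta)<\infty$ speeds up the last iterate of unregularized online kernel regression and gives it a convergence rate in the norm of the reproducing kernel Hilbert space (RKHS). We determine how far these results can be improved, for every moment of order $p\ge1$ of the squared error. First, we find the optimal exponents over all step size sequences, in both norms. They show that the gains from capacity do not survive at high confidence. Second, we consider all algorithms that add one kernel section per sample and never revise its coefficient. For regularity $r>\frac12$, their optimal exponent in the RKHS norm is $\min\{\frac{2r-1}{2r+\beta},\frac{1-\beta}{p}\}$. Thus the saturated exponent of Guo and Shi can be doubled but not increased further, and no such algorithm has a polynomial rate with logarithmic dependence on the confidence level. Third, for Sobolev kernels with uniform inputs, the optimal exponent is $\min\{\frac{2r-1}{2r+\beta},\frac{1-\beta}{\beta},\frac{2(1-\beta)}{1+\beta-\beta/p}\}$.
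\end{abstract}

\section{Introduction}\label{sec:intro}

Online learning algorithms are meant for data streams whose length is not known in advance. The current iterate may be put to use at any moment, so it should be accurate at all times, and preferably with high confidence. In this paper we determine the best accuracy that unregularized online kernel methods can guarantee, and how it deteriorates as more confidence is required.

We work with least-squares regression. Let $X$ be a compact metric space and let $z_t=(x_t,y_t)$, $t\in\N$, be independent samples from a Borel probability measure $\rho$ on $X\times[-1,1]$ with marginal $\rho_X$. The target is the regression function $f_\rho(x)=\bE[y\,|\,x]$. Let $K$ be a Mercer kernel on $X$, let $\HK$ be its RKHS, and put $K_x=K(\cdot,x)$. The unregularized online learning algorithm starts from $f_1=0$ and sets
\begin{equation}\label{sgd}
f_{t+1}=f_t-\eta_t(f_t(x_t)-y_t)K_{x_t}.
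\end{equation}
Its error is measured in the norm $\|\cdot\|_\rho$ of $L^2_{\rho_X}$ or in the stronger norm $\|\cdot\|_K$ of $\HK$.

Guo and Shi \cite{GuoShi} studied (\ref{sgd}) with polynomially decaying step sizes, for a regularity index $r>\frac12$ and a capacity index $\beta<1$. Their bounds on the expected squared error improve with $r$ up to $r=1-\frac\beta2$. There they saturate, at $t^{-\frac{2-\beta}{3-\beta}}$ in $L^2_{\rho_X}$ and at $t^{-\frac{1-\beta}2}(\ln t)^2$ in $\HK$. Their paper raises two questions. The first is whether saturation is intrinsic, and they propose to settle it by a minimax analysis specific to online algorithms. The second is whether the capacity dependent bounds have probabilistic versions.

We treat both questions by computing the optimal rates of all higher moments of the error. We do this for algorithm (\ref{sgd}) with arbitrary deterministic step sizes, and, in $\HK$, for the much larger family
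\begin{equation}\label{append}
f_1=0,\qquad f_{t+1}=f_t+c_t(z_1,\dots,z_t)K_{x_t},
\end{equation}
where the $c_t$ are arbitrary real Borel functions. We call (\ref{append}) an \emph{append-only} algorithm. This family contains unregularized stochastic gradient descent with any loss function, any gradient clipping and any data dependent step sizes. Memory and computation are unrestricted. The only constraint is that a coefficient is never changed after it has been chosen.

One mechanism underlies our lower bounds. An algorithm that converges must choose a first nonzero coefficient at some fixed time $n$. The fine structure of $c_nK_{x_n}$ can be cancelled only by later inputs that resemble $x_n$. The capacity condition controls the waiting time for such inputs on average, but allows it to have a polynomial tail.

Section \ref{sec:main} states the results and Section \ref{sec:related} compares them with the literature. The three theorems are proved in Sections \ref{sec:steps}, \ref{sec:append} and \ref{sec:sobolev}.

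\section{Main Results}\label{sec:main}

We normalize the kernel by $\sup_xK(x,x)\le1$ and assume that $\rho_X$ is non-degenerate, that is, positive on non-empty open sets. The integral operator $L_Kf=\int_XK_xf(x)d\rho_X(x)$ has eigenvalues $1\ge\sigma_1\ge\sigma_2\ge\cdots$. We use the two assumptions of \cite{GuoShi}, with an explicit constant $B\ge1$.

\begin{assumption}\label{a1}
$f_\rho=L_K^ru_\rho$ with $r>\frac12$ and $\|u_\rho\|_\rho\le B$.
\end{assumption}
\begin{assumption}\label{a2}
$\Tr(L_K^\beta)\le B$ with $0<\beta\le1$.
\end{assumption}

Assumption \ref{a2} always holds when $\beta=1$. Let $\cP_K(r,\beta,B)$ be the set of measures $\rho$ satisfying both assumptions. For $p\ge1$ and a random function $h$, write
$$\|h\|_{K,2p}=\big(\bE\|h\|_K^{2p}\big)^{\frac1{2p}},$$
and use the same notation for other norms. Then $\|f_{t+1}-f_\rho\|_{K,2p}^2$ is the $L^p$ norm of the squared error, and $p=1$ gives the quantity studied in \cite{GuoShi}.

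A family of algorithms \emph{attains the exponent} $b$ in $\HK$ if, for every $X$, $K$ and $B$, one of its members satisfies
$$\sup_{\rho\in\cP_K(r,\beta,B)}\|f_{t+1}-f_\rho\|^2_{K,2p}=\mathcal O(t^{-b}).$$
This member may depend on $K,r,\beta,B,p$ and $b$, but not on $\rho$ or on a time horizon. The \emph{optimal exponent} is the supremum of the attained exponents. The definition in $L^2_{\rho_X}$ is the same. Our first result gives both optimal exponents for algorithm (\ref{sgd}).

\begin{theorem}\label{thm1}
Let $r>\frac12$, $0<\beta<1$, $p\ge1$ and $m=\min\{2r-1,\frac{1-\beta}p\}$. For algorithm (\ref{sgd}) with deterministic step sizes $\eta_t\ge0$, the optimal exponent is
$$\frac{1+m}{2+m}\ \mbox{ in }L^2_{\rho_X},\qquad\frac{m}{1+\beta+m}\ \mbox{ in }\HK.$$
More precisely, the following hold with $C=C(r,\beta,B,p)$.
\begin{enumerate}
\item[(a)] If $\eta_t=t^{-\frac{1+m}{2+m}}$, then $\|f_{t+1}-f_\rho\|_{\rho,2p}^2\le Ct^{-\frac{1+m}{2+m}}$ for all $\rho\in\cP_K(r,\beta,B)$ and $t\ge2$.
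\item[(b)] If $\eta_t=t^{-\frac{\beta+m}{1+\beta+m}}$, then $\|f_{t+1}-f_\rho\|_{K,2p}^2\le Ct^{-\frac{m}{1+\beta+m}}\ln t$ for the same $\rho$ and $t$.
\item[(c)] There is a single pair $(K,\rho)$, depending only on $r$ and $\beta$ and satisfying Assumptions \ref{a1} and \ref{a2} for some $B$, on which no step size sequence gives a larger exponent in either norm.
\end{enumerate}
\end{theorem}

Passing to the $p$-th moment therefore divides the capacity gain $1-\beta$ by $p$, and moves the saturation point to $r=\frac12+\frac{1-\beta}{2p}$. Our second result solves the minimax problem for all append-only algorithms.

\begin{theorem}\label{thm2}
Let $r>\frac12$, $0<\beta<1$ and $p\ge1$. The optimal exponent of append-only algorithms in $\HK$ is
$$b_p=\min\left\{\frac{2r-1}{2r+\beta},\ \frac{1-\beta}{p}\right\}.$$
Moreover, the following hold.
\begin{enumerate}
\item[(a)] One append-only algorithm, tuned only to $r$ and $\beta$, satisfies
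$$\|f_{t+1}-f_\rho\|^2_{K,2p}\le C(r,\beta,B,p)\,t^{-b_p}$$
for all $p\ge1$, all $t\ge1$, all $K$ and all $\rho\in\cP_K(r,\beta,B)$.
\item[(b)] There is a Mercer kernel $K$ on the Cantor set with the following property. Let $r>\frac12$ and $0<\beta\le1$, and let $B=B(r,\beta)$ be large enough. For every append-only algorithm there is $\rho\in\cP_K(r,\beta,B)$, with $f_\rho$ an eigenfunction of $L_K$, such that for every $\eps>0$ and all sufficiently large $t$,
\begin{equation}\label{tail}
\bP\left\{\|f_{t+1}-f_\rho\|_K^2\ge t^{-\eps}\right\}\ge t^{-(1-\beta)-\eps}.
\end{equation}
\end{enumerate}
\end{theorem}

The first term of $b_p$ is the minimax exponent for unrestricted estimators. The second is the cost of never revising a coefficient. For $p=1$ and large $r$, the exponent $\frac{1-\beta}2$ of \cite{GuoShi} can thus be raised to $1-\beta$ and no further. The algorithm in part (a) uses $\mathcal O(t^2)$ kernel evaluations up to time $t$, as (\ref{sgd}) does. Letting $p\to\infty$, or taking $\beta=1$, gives the following.

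\begin{corollary}\label{cor}
Let $r>\frac12$ and $0<\beta<1$. Consider a guarantee of the form
\begin{equation}\label{hp}
\bP\left\{\|f_{t+1}-f_\rho\|^2\le Ct^{-b}\big(\ln(2t/\delta)\big)^k\right\}\ge1-\delta\qquad\mbox{for all }t\ge1,\ 0<\delta<1,
\end{equation}
valid under Assumptions \ref{a1} and \ref{a2}, where $C$ and $k$ may depend on $K$ and $\rho$.
\begin{enumerate}
\item[(a)] In $L^2_{\rho_X}$, algorithm (\ref{sgd}) with deterministic step sizes admits no such guarantee with $b>\frac12$.
\item[(b)] In $\HK$, append-only algorithms admit no such guarantee with $b>0$.
\end{enumerate}
If $\beta=1$, append-only algorithms cannot guarantee any polynomial rate in $\HK$ even in expectation, however large $r$ is.
\end{corollary}
\begin{proof}
Integrating (\ref{hp}) over $\delta$ bounds the $L^p$ norm of the squared error by $\mathcal O(t^{-b}(\ln t)^k)$ for every $p$. Since $m\to0$ as $p\to\infty$, Theorem \ref{thm1}(c) gives (a). By (\ref{tail}) we have $b\le\frac{1-\beta}p$ for every $p$ in $\HK$, which gives (b). The last claim follows from (\ref{tail}) with $\beta=1$.
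\end{proof}

Theorem \ref{thm2}(b) uses a rough kernel and a marginal chosen against the algorithm. Our third result shows that saturation persists, at different exponents, for standard kernels with a known marginal. On the torus $X=\mathbb R^d/\mathbb Z^d$ let
\begin{equation}\label{sobolev}
K(x,x')=\sum_{k\in\mathbb Z^d}\sigma_ke^{2\pi{\rm i}k\cdot(x-x')},\qquad\sigma_k=\sigma_{-k}\asymp(1+|k|)^{-d/\beta},\qquad\sum_k\sigma_k\le1,
\end{equation}
where the eigenvalues are now indexed by frequency. Then $\HK$ is the Sobolev space of order $\frac d{2\beta}$. For the uniform marginal, Assumption \ref{a2} holds with every index larger than $\beta$.

\begin{theorem}\label{thm3}
Let $r>\frac12$, $0<\beta<1$ and $p\ge1$. Fix the kernel (\ref{sobolev}), and take the supremum of the error over all $\rho$ with uniform marginal that satisfy Assumption \ref{a1} with $B=1$. Then the optimal exponent of append-only algorithms in $\HK$ is
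$$b_p^{\rm Sob}=\min\left\{\frac{2r-1}{2r+\beta},\ \frac{1-\beta}{\beta},\ \frac{2(1-\beta)}{1+\beta-\beta/p}\right\}.$$
\end{theorem}

In expectation, saturation can therefore be avoided exactly when $\beta\le\frac12$. It can be avoided for all moments exactly when $\beta\le\frac13$. As an example, kernels with the smoothness of the Laplace kernel have $\beta=\frac d{d+1}$. For $d\ge2$ and large $r$, the exponent given by \cite{GuoShi} approaches $\frac1{2d+2}$. The optimal one is $\frac1d$ in expectation and tends to $\frac2{2d+1}$ as $p\to\infty$, while unrestricted estimators approach the exponent $1$.

All three theorems determine exponents. We do not determine factors of order $t^{o(1)}$.

\section{Related Work}\label{sec:related}

Ying and Pontil \cite{YingPontil} analyzed (\ref{sgd}) without capacity information. With decaying step sizes their rate in $L^2_{\rho_X}$ is at best $t^{-1/2}\ln t$, and Guo and Shi \cite{GuoShi} passed this barrier using Assumption \ref{a2}. Theorem \ref{thm1}(a) with $p=1$ is their result, and our proofs of parts (a) and (b) follow their error decomposition. Corollary \ref{cor} shows that the barrier returns at high confidence.

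The best strong convergence rates we know for decaying step sizes are those of Guo, Guo and Shi \cite{GGS}, obtained for functional linear models under a fourth moment condition on the inputs. They correspond to Theorem \ref{thm1}(b) with $p=1$ and saturate at the exponent $\frac{1-\beta}2$. Both \cite{GGS} and the operator learning study \cite{YangShi} leave open whether a rate holds for $\beta=1$. Corollary \ref{cor} answers the kernel regression version of this question, in which no fourth moment condition is imposed.

Tarr\`es and Yao \cite{TarresYao} proved bounds of the form (\ref{hp}) for the regularized online algorithm. They obtain $b=\frac{2r}{2r+1}$ in $L^2_{\rho_X}$ for $\frac12<r\le1$, and $b=\frac{2r-1}{2r+1}$ in $\HK$ for $\frac12<r\le\frac32$. That algorithm shrinks the old coefficients at every step, so it is not append-only. It is observed in \cite{GuoShi} that for small $\beta$ the rates of (\ref{sgd}) in expectation are comparable to these, and the method of \cite{LeiShiGuo} is suggested there as a route to probabilistic bounds. By Corollary \ref{cor}, the two algorithms are separated at high confidence, in both norms and for every $\beta>0$.

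Other ways to improve the rates also leave our model. One may average the iterates \cite{DieuleveutBach,Meterez} or tune the step sizes to a known horizon \cite{GCS,Zhang,Li}. In particular, Guo, Christmann and Shi \cite{GCS} attain the minimax rate in $\HK$ with a horizon dependent constant step size, and we use such runs as auxiliary estimators. The minimax exponent $\frac{2r-1}{2r+\beta}$ itself is known \cite{BlanchardMucke,FischerSteinwart}. Lower bounds for the last iterate without a horizon are known for finite dimensional least squares \cite{Ge} and in convex optimization \cite{KornowskiShamir}, where the loss is a condition number or a logarithmic factor. We know of no earlier lower bound for the whole family (\ref{append}) beyond the minimax one.

Our algorithms in Theorems \ref{thm2} and \ref{thm3} track an auxiliary estimator by a noiseless stochastic gradient iteration. Berthier, Bach and Gaillard \cite{Berthier} showed that the speed of such iterations is limited by the regularity of the sections $K_x$; see also Varre, Pillaud-Vivien and Flammarion \cite{Varre}. The energy and second moment recursions in Lemmas \ref{lem:contraction} and \ref{lem:decay} are of the kind used in those papers. Their hypotheses on $K_x$ are stronger than Assumption \ref{a2}, whereas Lemma \ref{lem:contraction} needs only the trace condition. Testing against a bump function, as in Proposition \ref{prop:bump}, is a standard device in scattered data approximation.

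\section{Convergence Analysis with Deterministic Step Sizes}\label{sec:steps}

We first fix notation for all the proofs. Put $s=2r-1$ and $L=L_K$. On $\HK$ we have $L=\bE[K_x\otimes K_x]$, $0\preceq L\preceq I$ and $\|h\|_\rho=\|L^{1/2}h\|_K$. Let $\{\psi_k\}$ be an orthonormal basis of $\HK$ with $L\psi_k=\sigma_k\psi_k$. Assumption \ref{a1} gives $f_\rho=L^{s/2}w$ with $\|w\|_K\le B$. The symbol $\lesssim$ hides constants independent of time. In upper bounds they depend only on $r,\beta,B,p$, and in Section \ref{sec:sobolev} also on $K$ and the target exponent. In lower bounds they may also depend on the algorithm, on $\rho$ and on $\eps$.

We use two inequalities for martingale differences $d_i$ in a separable Hilbert space \cite{Burkholder,Pinelis}. With $\bE_{i-1}$ denoting conditional expectation given the past, for $p\ge1$,
\begin{align}
\bE\Big\|\sum_id_i\Big\|^{2p}&\le C_p\,\bE\Big(\sum_i\|d_i\|^2\Big)^p,\label{burk}\\
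\bE\Big\|\sum_id_i\Big\|^{2p}&\le C_p\,\bE\Big(\sum_i\bE_{i-1}\|d_i\|^2\Big)^p+C_p\sum_i\bE\|d_i\|^{2p}.\label{rosen}
\end{align}

Let $0\le\eta_i\le1$ and, for fixed $t$, put $\Pi_i=\prod_{j=i+1}^t(I-\eta_jL)$. With $\zeta_i=(y_i-f_i(x_i))K_{x_i}$, iteration (\ref{sgd}) gives
\begin{equation}\label{decomp}
f_{t+1}-f_\rho=-\Pi_0f_\rho+M_t,\qquad M_t=\sum_{i=1}^t\eta_i\Pi_i(\zeta_i-\bE_{i-1}\zeta_i).
\end{equation}
For a bounded operator $T$ on $\HK$, define $\tau_i=\Tr(T\Pi_i^2LT^*)$ and
$$\V_t(T)=\sum_{i=1}^t\eta_i^2\tau_i+\Big(\sum_{i=1}^t\eta_i^{2p}\|T\Pi_i\|^{2p-2}\tau_i\Big)^{1/p}.$$

\begin{proposition}\label{prop:moment}
There is $\delta_p>0$ with the following property. If $\V_i(I)\le\delta_p$ for all $t_0\le i\le t$, then for every deterministic bounded operator $T$,
$$\|TM_t\|_{K,2p}^2\le C(p,B,t_0)\,\V_t(T).$$
\end{proposition}
\begin{proof}
The variable $Y_i=1+\|f_i\|_K$ depends only on $z_1,\dots,z_{i-1}$ and bounds $|y_i-f_i(x_i)|$. Hence
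$$\bE_{i-1}\|T\Pi_i\zeta_i\|_K^2\le Y_i^2\tau_i,\qquad\bE_{i-1}\|T\Pi_i\zeta_i\|_K^{2p}\le Y_i^{2p}\|T\Pi_i\|^{2p-2}\tau_i.$$
Centering $\zeta_i$ costs at most a factor $2^{2p}$. By (\ref{rosen}) and Minkowski's inequality,
\begin{equation}\label{rawmoment}
\|TM_t\|_{K,2p}^2\le C_p'\,\V_t(T)\Big(1+\max_{i\le t}\|f_i\|_{K,2p}^2\Big).
\end{equation}
Take $\delta_p=1/(4C_p')$. For $t_0\le i\le t$, (\ref{decomp}) and (\ref{rawmoment}) give
$$\|f_{i+1}\|_{K,2p}^2\le2B^2+\tfrac12\Big(1+\max_{j\le i}\|f_j\|^2_{K,2p}\Big).$$
Since $I-\eta_iK_{x_i}\otimes K_{x_i}$ is a contraction, we also have $\|f_i\|_K\le i$ for all $i$. By induction, $\|f_i\|_{K,2p}^2\le\max\{t_0^2,4B^2+1\}$ for $i\le t$. Inserting this in (\ref{rawmoment}) proves the claim.
\end{proof}

The lower bounds come from the following example. Let $X=\N\cup\{\infty\}$ be the one-point compactification of $\N$, and set
\begin{equation}\label{diag}
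K(k,k)=v_k=(1+\ln k)^{-2/\beta},\qquad\rho_X(\{k\})=\pi_k\propto k^{-1/\beta},\qquad k\in\N,
\end{equation}
with $K=0$ elsewhere. This kernel is continuous and $\rho_X$ is non-degenerate. We have $\psi_k=\sqrt{v_k}\mathbf 1_{\{k\}}$ and $\sigma_k=\pi_kv_k$, so $\Tr(L^\beta)<\infty$. Let
$$f_\rho=\sum_k\sigma_k^{s/2}w_k\psi_k,\qquad 0<w_k\propto k^{-1/2}(1+\ln k)^{-1},\qquad\sum_kw_k^2=\tfrac14.$$
Then $0\le f_\rho\le\frac12$ and Assumption \ref{a1} holds. Let $y\in\{-1,1\}$ have conditional mean $f_\rho(x)$.

\begin{proposition}\label{prop:diag}
In this example, let $\eta_t\ge0$ be any sequence that is not identically zero, and let $\eta_n$ be its first nonzero term. For $t\ge n$ put $S=1+\sum_{i\le t}\eta_i$. Then for $\alpha\in\{0,1\}$ and $\eps>0$,
$$\|L^{\alpha/2}(f_{t+1}-f_\rho)\|_{K,2p}^2\gtrsim S^{-\alpha-\eps}\left(S^{-m}+\frac{S^{1+\beta}}t\right).$$
\end{proposition}
\begin{proof}
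Let $e_{i,k}=\langle f_i-f_\rho,\psi_k\rangle_K$. This coordinate changes only when $x_i=k$, and then it becomes $(1-\eta_iv_k)e_{i,k}+\eta_i\sqrt{v_k}(y_i-f_\rho(k))$. The noise has variance at least $\frac34$, so
\begin{equation}\label{coord}
\bE_{i-1}e_{i+1,k}^2\ge(1-2\eta_i\sigma_k)e_{i,k}^2+\tfrac34\eta_i^2\sigma_k.
\end{equation}
Let $N=\lceil(4S)^\beta\rceil$ and $N\le k<2N$. Then $\sigma_k\le\frac1{4S}$, so $\prod_{i\le t}(1-2\eta_i\sigma_k)\ge\frac12$. Also $\pi_k\asymp S^{-1}$, while $v_k$ and $Nw_k^2$ are bounded below by negative powers of $\ln(2S)$, up to constants. Iterating (\ref{coord}) gives
$$\bE e_{t+1,k}^2\ge\tfrac12\sigma_k^sw_k^2+\tfrac38\sigma_k\sum_{i\le t}\eta_i^2.$$
Since $\sum_{i\le t}\eta_i^2\ge(S-1)^2/t\gtrsim S^2/t$, summing over $N\le k<2N$ yields
$$\bE\|L^{\alpha/2}(f_{t+1}-f_\rho)\|_K^2\gtrsim S^{-\alpha-\eps}\big(S^{-s}+S^{1+\beta}/t\big).$$

Next condition on the event $\{x_n=k,\ y_n=-1\}$, which has probability at least $\pi_k/4$. On this event $e_{n+1,k}^2\ge\eta_n^2v_k$, because $f_n=0$. By (\ref{coord}), the conditional mean of $e_{t+1,k}^2$ is at least $\frac12\eta_n^2v_k$. These events are disjoint, so Jensen's inequality gives
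$$\bE\|L^{\alpha/2}(f_{t+1}-f_\rho)\|_K^{2p}\ge\sum_{k=N}^{2N-1}\frac{\pi_k}4\left(\tfrac12\sigma_k^\alpha\eta_n^2v_k\right)^p\gtrsim S^{-(1-\beta)-p(\alpha+\eps)}.$$
The last two displays prove the claim.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm1}}.
Let $\eta_t=t^{-\theta}$ with $0<\theta<1$. Put $S_t=\sum_{i\le t}\eta_i\asymp t\eta_t$ and $Q_q=\sum_{i\le t}\eta_i^q$. For $a\ge0$, the inequality $1-u\le e^{-u}$ gives $\|L^a\Pi_i\|\lesssim(1+S_t-S_i)^{-a}$. For $T=L^{\alpha/2}$ with $\alpha\in\{0,1\}$, it follows that
\begin{equation}\label{spectral}
\|T\Pi_0f_\rho\|_K^2\lesssim S_t^{-\alpha-s},\quad\|T\Pi_i\|^2\lesssim(1+S_t-S_i)^{-\alpha},\quad\tau_i\lesssim(1+S_t-S_i)^{\beta-1-\alpha},
\end{equation}
where the last bound uses $\tau_i\le\Tr(L^\beta)\|L^{1+\alpha-\beta}\Pi_i^2\|$. We have $S_t-S_i\ge(t-i)\eta_t$ for all $i\le t$, and $\eta_i\le2\eta_t$ for $i>t/2$. Splitting the sum at $t/2$ therefore shows that, for $q\ge2$ and $0<a\ne1$,
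\begin{equation}\label{sumbound}
\sum_{i=1}^t\frac{\eta_i^q}{(1+S_t-S_i)^a}\lesssim S_t^{-a}Q_q+\eta_t^{q-1}S_t^{\max\{1-a,0\}}.
\end{equation}
When $a=1-\beta$, the second term is of order $t\eta_t^qS_t^{\beta-1}\le S_t^{\beta-1}Q_q$. Hence
\begin{equation}\label{VI}
\V_t(I)\lesssim S_t^{\beta-1}Q_2+\big(S_t^{\beta-1}Q_{2p}\big)^{1/p}.
\end{equation}

{\bf Part (a).} Here $\theta>\frac12$, so $Q_q\lesssim1$ and $\V_t(I)\to0$. Thus Proposition \ref{prop:moment} applies. Since $\eta_t\asymp S_t^{-1-m}$, (\ref{sumbound}) with $a=2-\beta$ and with $a=p+1-\beta$ gives
$$\V_t(L^{1/2})\lesssim S_t^{\beta-2}+\eta_t+\big(S_t^{\beta-1-p}+\eta_t^{2p-1}\big)^{1/p}\lesssim\eta_t.$$
The first quantity in (\ref{spectral}) is also $\lesssim\eta_t$, and (\ref{decomp}) proves (a).

{\bf Part (b).} Here $t\asymp S_t^{1+\beta+m}$ and $\eta_t\asymp S_t^{-\beta-m}$. Therefore
$$Q_q\lesssim(1+t\eta_t^q)\ln t,\qquad S_t^{\beta-1}\le S_t^{-pm},\qquad S_t^{\beta-1}t\eta_t^2\asymp S_t^{-m},\qquad\eta_t^{2p-2}\lesssim S_t^{-(p-1)m}.$$
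By (\ref{VI}), $\V_t(I)\lesssim S_t^{-m}\ln t$, which tends to zero. Now (b) follows from Proposition \ref{prop:moment}, (\ref{decomp}) and (\ref{spectral}).

{\bf Part (c).} We use example (\ref{diag}). If all step sizes vanish, the error is constant. Otherwise, minimizing the bound of Proposition \ref{prop:diag} over $S$, with $\alpha=0$ and $\eps<1$, gives
$$\|f_{t+1}-f_\rho\|_{K,2p}^2\gtrsim t^{-\frac{m+\eps}{1+\beta+m}}.$$
This settles the case of $\HK$.

Suppose that $\|f_{t+1}-f_\rho\|_{\rho,2p}^2=\mathcal O(t^{-b})$ with $0<b<1$. Then $q_t=\bE e_{t,1}^2=\mathcal O(t^{-b})$. From (\ref{coord}) and $2\eta_iq_i\le\frac14\eta_i^2+4q_i^2$ we obtain
$$q_{i+1}-q_i\ge\sigma_1\left(\tfrac12\eta_i^2-4q_i^2\right).$$
Summing gives $\sum_{t\le i<2t}\eta_i^2\lesssim t^{1-2b}$, and so $\sum_{t\le i<2t}\eta_i\lesssim t^{1-b}$ by the Cauchy--Schwarz inequality. Adding dyadic blocks yields $S\lesssim t^{1-b}$. Proposition \ref{prop:diag} with $\alpha=1$ now forces $b\le(1-b)(1+m+\eps)$ for every $\eps>0$. Hence $b\le\frac{1+m}{2+m}$.
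\qed

\section{Convergence Analysis of Append-Only Algorithms}\label{sec:append}

We begin with the algorithm of Theorem \ref{thm2}(a). The samples with odd index are used to compute auxiliary estimators, and their coefficients in (\ref{append}) are zero. For $j\ge0$ put $R_j=2^{j/(1+s+\beta)}$. Let $g_j$ be the output of (\ref{sgd}) on the first $2^j$ odd samples, with constant step size $2^{-j}R_j=R_j^{-s-\beta}$. Set $g_{-1}=0$ and $\Delta_j=g_j-g_{j-1}$, and interpolate linearly:
$$G_i=g_{j-1}+(2^{-j}i-1)\Delta_j,\qquad2^j\le i\le2^{j+1}.$$
The function $G_i$ is known at time $2i$. The inputs with even index are used to follow it:
\begin{equation}\label{tracker}
F_1=0,\qquad F_{i+1}=F_i+\big(G_i(x_{2i})-F_i(x_{2i})\big)K_{x_{2i}},\qquad f_{t+1}=F_{\lfloor t/2\rfloor+1}.
\end{equation}
This is an append-only algorithm. Its analysis rests on two lemmas.

\begin{lemma}\label{lem:pilot}
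We have $\|g_j-f_\rho\|_{K,2p}^2\lesssim R_j^{-s}$. For every deterministic operator $T$ with $\|T\|\le1$,
$$\bE\|T(g_j-\bE g_j)\|_K^{2p}\lesssim R_j^{1-\beta-sp}\,\Tr(TLT^*).$$
\end{lemma}
\begin{proof}
Write $n=2^j$, $R=R_j$ and $\eta=R^{-s-\beta}$. For $t\le n$, the sum $\Sigma=\eta^2\sum_{i\le t}\tau_i$ satisfies
$$\Sigma\le\eta\sum_k\min\{1,R\sigma_k\}\le B\eta R^\beta=BR^{-s},\qquad\Sigma\le n\eta^2\Tr(TLT^*)=R^{1-\beta-s}\Tr(TLT^*).$$
Since $\eta^2\le R^{-s}$, we get $\V_t(T)^p\lesssim\Sigma^p+\eta^{2p-2}\Sigma\lesssim R^{-s(p-1)}\Sigma$. In particular $\V_t(I)\lesssim R^{-s}$, so Proposition \ref{prop:moment} applies with $t_0$ independent of $j$. Both claims follow, because $g_j-\bE g_j=M_n$ and $\|\Pi_0f_\rho\|_K^2\lesssim R^{-s}$.
\end{proof}

\begin{lemma}\label{lem:contraction}
Let $A_1,A_2,\dots$ be independent copies of $I-K_x\otimes K_x$ with $x\sim\rho_X$.
\begin{enumerate}
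\item[(a)] The product $\Phi_t=A_t\cdots A_1$ satisfies $\bE\,\Tr(\Phi_tL\Phi_t^*)\le2Bt^{\beta-1}$.
\item[(b)] Let $U=\frac1n\sum_{i=1}^nA_n\cdots A_{i+1}$. For $a\in\HK$ and a deterministic bounded operator $\Psi$,
$$\bE\|\Psi ULa\|_K^2\le\frac8n\|a\|_K^2\,\Tr(\Psi L\Psi^*).$$
\end{enumerate}
\end{lemma}
\begin{proof}
Let $h\in\HK$ and $h_l=\Phi_lh$. We have $\|h-h(x)K_x\|_K^2\le\|h\|_K^2-h(x)^2$ and $\bE h_n=(I-L)^nh$. Summation and Jensen's inequality give
\begin{equation}\label{energy}
\sum_{l<n}\bE\|h_l\|_\rho^2\le\|h\|_K^2-\|(I-L)^nh\|_K^2\le\min\left\{\|h\|_K^2,\ 2n\|h\|_\rho^2\right\}.
\end{equation}

For (a), the numbers $\Theta_l=\bE\,\Tr(\Phi_lL\Phi_l^*)$ are non-increasing because each $A_l$ is a contraction. Since $\Phi_l^*$ and $\Phi_l$ have the same law, $\Theta_l=\sum_k\bE\|\Phi_l\psi_k\|_\rho^2$. Thus (\ref{energy}) gives $t\Theta_t\le\sum_k\min\{1,2t\sigma_k\}\le(2t)^\beta B$.

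For (b), note that $nLU^*h$ has the same law as $\sum_{l<n}Lh_l$. The conditional mean of $h_l-h_{l+1}$ is $Lh_l$. Hence this sum differs from $h-h_n$ by a martingale, whose second moment is at most $\sum_{l<n}\bE\|h_l\|_\rho^2\le2n\|h\|_\rho^2$. Moreover,
$$\bE\|h-h_n\|_K^2\le2\|h\|_K^2-2\langle h,(I-L)^nh\rangle_K\le2n\|h\|_\rho^2.$$
Therefore $\bE\langle ULa,h\rangle_K^2\le\|a\|_K^2\,\bE\|LU^*h\|_K^2\le\frac8n\|a\|_K^2\|h\|_\rho^2$. Take $h=\Psi^*\psi_k$ and sum over $k$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm2}(a)}.
Let $W_i=G_i-F_i$ and $A_i=I-K_{x_{2i}}\otimes K_{x_{2i}}$. By (\ref{tracker}), $W_1=0$ and $W_{i+1}=A_iW_i+2^{-j}\Delta_j$ for $2^j\le i<2^{j+1}$. Hence
$$W_{t+1}=\sum_{j:\,2^j\le t}T_j\Delta_j,\qquad T_j=2^{-j}\sum_{2^j\le i<2^{j+1},\ i\le t}A_t\cdots A_{i+1}.$$
Each $T_j$ is a contraction independent of the odd samples. Put $R=t^{1/(1+s+\beta)}$. By Lemma \ref{lem:pilot}, $G_{t+1}-f_\rho$ has norm $\|\cdot\|_{K,2p}$ of order at most $R^{-s/2}$. So do the terms $T_j\Delta_j$ with $2^{j+2}>t$, of which there are at most two.

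Now let $n=2^j\le t/4$. Every product in $T_j$ has at least $t/2$ factors. By convexity and Lemma \ref{lem:contraction}(a), $\bE\,\Tr(T_jLT_j^*)\lesssim t^{\beta-1}$. Applying Lemma \ref{lem:pilot} to $g_j$ and $g_{j-1}$, conditionally on $T_j$, gives
$$\bE\|T_j(\Delta_j-\bE\Delta_j)\|_K^{2p}\lesssim R_j^{1-\beta-sp}t^{\beta-1}.$$

The mean is $\bE\Delta_j=d_j(L)f_\rho$, where $d_0(\sigma)=\sigma$ and, for $j\ge1$,
$$d_j(\sigma)=(1-2R_{j-1}\sigma/n)^{n/2}-(1-R_j\sigma/n)^n.$$
Both powers lie in $[\max\{0,1-R_j\sigma\},\,e^{-R_j\sigma/2}]$. Thus $|d_j(\sigma)|\le2R_j\sigma e^{-R_j\sigma/2}$ on $[0,1]$, and this also holds for $j=0$. It follows that $\|\bE\Delta_j\|_K^2\lesssim R_j^{-s}$, and that $\bE\Delta_j=La$ with $\|a\|_K^2\lesssim R_j^{2-s}$. Factor $T_j=\Psi U$, where $\Psi=A_t\cdots A_{2n}$ and $U$ is independent of $\Psi$ and distributed as in Lemma \ref{lem:contraction}(b). Both parts of that lemma, together with $n=R_j^{1+s+\beta}$, give
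$$\bE\|T_j\bE\Delta_j\|_K^{2p}\lesssim R_j^{-s(p-1)}\cdot\frac{R_j^{2-s}}n\,t^{\beta-1}\le R_j^{1-\beta-sp}t^{\beta-1}.$$

Consequently $\|T_j\Delta_j\|_{K,2p}\lesssim(R_j^{1-\beta-sp}t^{\beta-1})^{1/(2p)}$. If $sp>1-\beta$, the sum over $j$ is geometric and is $\lesssim t^{-(1-\beta)/(2p)}$. Otherwise it is
$$\lesssim R^{-s/2}(R/t)^{\frac{1-\beta}{2p}}\ln t\lesssim R^{-s/2}.$$
Since $R^{-s}=t^{-\frac{2r-1}{2r+\beta}}$, we obtain $\|F_{t+1}-f_\rho\|_{K,2p}^2\lesssim t^{-b_p}$, and hence the same bound for $f_{t+1}$.
\qed

\medskip
For the lower bound we choose the marginal at random, so that the algorithm cannot recognize a rare input when it arrives.

\medskip
\noindent{\bf Proof of Theorem \ref{thm2}(b)}.
Let $X=\{0,1\}^\N$, with the uniform product measure $\mu$. For a finite word $u$ of length $|u|$, let $[u]$ be the cylinder of sequences that begin with $u$. Define
$$K(x,x')=\sum_uv_{|u|}\mathbf 1_{[u]}(x)\mathbf 1_{[u]}(x'),\qquad v_\ell=v_0e^{-\sqrt\ell},\qquad\sum_{\ell\ge0}v_\ell=1.$$
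This is a Mercer kernel. Removing one term leaves it positive semi-definite, so $\mathbf 1_{[u]}\in\HK$ and $\|\mathbf 1_{[u]}\|_K^2\le1/v_{|u|}$. The proof has four steps.

{\bf Step 1: a random measure.} Take independent fair bits $\omega(w,\ell,e)$, indexed by non-empty words $w$, integers $\ell>|w|$ and words $e$ of length $\lfloor\log_2\ell\rfloor$. Given $\omega$, let $\mu_w$ be the law of the following point. Draw a seed $\xi\sim\mu$, begin with the word $w$, and for $\ell>|w|$ let the $\ell$-th digit be $\omega(w,\ell,\xi_1\cdots\xi_{\lfloor\log_2\ell\rfloor})$. The measures $\mu_w$ are independent, the mean of $\mu_w$ is the uniform measure on $[w]$, and $\mu_w$ charges at most $\ell$ cylinders of length $\ell$. Set
$$\nu_\ell=2^{-\ell}\sum_{|w|=\ell}\mu_w,\qquad\rho_X=\sum_{\ell\ge1}\pi_\ell\nu_\ell,\qquad\pi_\ell\propto\ell^{-2}2^{-\ell(1-\beta)/\beta}.$$

Let $|u|=\ell\ge1$. For $k\ge\ell$ we have $\nu_k([u])=2^{-\ell}$. In particular $\rho_X$ is non-degenerate, and these $k$ contribute $\lesssim2^{-\ell/\beta}$ to $\rho_X([u])$. For $k<\ell$, the measure $\nu_k$ charges at most $\ell2^k$ cylinders of length $\ell$, each with mass at most $2^{-k}$. Therefore, uniformly in $\omega$,
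\begin{equation}\label{cyl}
\sum_{|u|=\ell}\rho_X([u])^\beta\lesssim1+\sum_{k<\ell}\ell2^k(\pi_k2^{-k})^\beta\lesssim\ell^2.
\end{equation}
On $L^2_{\rho_X}$, the operator $L$ is a sum of positive rank one operators with traces $v_{|u|}\rho_X([u])$. The map $A\mapsto\Tr(A^\beta)$ is subadditive on positive compact operators \cite{McCarthy}, and this extends to our series by taking limits. So (\ref{cyl}) gives $\Tr(L^\beta)\lesssim\sum_\ell v_\ell^\beta(1+\ell^2)<\infty$.

Testing $L$ on the constant function shows $\sigma_1\ge v_0$. Let $f_\rho=\psi_1/2$, and let $y\in\{-1,1\}$ have conditional mean $f_\rho(x)$. Each label then has conditional probability at least $\frac14$, and $\|u_\rho\|_\rho\le v_0^{-r}$. Hence $\rho\in\cP_K(r,\beta,B)$ for every $\omega$, with $B=B(r,\beta)$.

{\bf Step 2: algorithms whose coefficients vanish.} Suppose that for every $n$ and every label vector in $\{-1,1\}^n$, the coefficient $c_n$ vanishes for $\mu^n$-almost all inputs. Consider the law of $(x_1,\dots,x_n)$ averaged over $\omega$, and condition on the $n$ words and seeds used to draw these points. The seeds are almost surely distinct. Beyond some position $\ell_0$, all digits of the $n$ points are then distinct bits of $\omega$, independent of the earlier digits. The conditional law thus has density at most $2^{n\ell_0}$ with respect to $\mu^n$, and so the averaged law is absolutely continuous. By Fubini's theorem, for almost every $\omega$ we have $f_t=0$ almost surely for all $t$. Since $\|f_\rho\|_K=\frac12$, (\ref{tail}) holds.

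{\bf Step 3: choosing $\omega$ in the remaining case.} Now there are $n$, a label vector $\mathbf y\in\{-1,1\}^n$ and $a>0$ such that $E=\{\mathbf x\in X^n:|c_n(\mathbf x,\mathbf y)|\ge a\}$ has $\mu^n(E)>0$. Put
$$\phi(x)=\int\mathbf 1_E(x_1,\dots,x_{n-1},x)\,d\nu_1(x_1)\cdots d\nu_{n-1}(x_{n-1}),\qquad J=\int\phi\,d\mu.$$
The $\nu_k$ are independent with mean $\mu$, so $\bE_\omega J=\mu^n(E)>0$. Condition on $\nu_1,\dots,\nu_{n-1}$ and let $\ell\ge n$. Then $\int\phi\,d\nu_\ell$ is an average of $2^\ell$ independent variables in $[0,1]$, with mean $J$ and variance at most $2^{-\ell}$. It therefore converges to $J$ almost surely. Fix $\omega$ for which this convergence holds and $J>0$.

{\bf Step 4: an isolated input.} Call a cylinder of length $\ell$ heavy if its $\rho_X$-mass exceeds $\theta_\ell=(\ell^32^{-\ell})^{1/\beta}$. By (\ref{cyl}) there are $\lesssim2^\ell/\ell$ heavy cylinders, so their total $\nu_\ell$-mass is at most $C/\ell$. For large $t$, let $\ell\ge n$ be the least integer with $\theta_\ell\le\frac1{2t}$. Then
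$$2^\ell=t^{\beta+o(1)},\qquad\pi_\ell=t^{-(1-\beta)+o(1)},\qquad v_\ell=t^{o(1)}.$$

Let $[u]$ be the cylinder of length $\ell$ containing $x_n$. Consider the event that $(x_1,\dots,x_n)\in E$, the first $n$ labels equal $\mathbf y$, and $[u]$ is not heavy and contains no $x_i$ with $i\le t$, $i\ne n$. We have
$$\rho_X^n\ge\pi_1\cdots\pi_{n-1}\pi_\ell\;\nu_1\otimes\cdots\otimes\nu_{n-1}\otimes\nu_\ell.$$
So, for large $t$, the event has probability at least
$$\pi_1\cdots\pi_{n-1}\pi_\ell\left(\int\phi\,d\nu_\ell-\frac C\ell-n2^{-\ell}\right)4^{-n}(1-t\theta_\ell)\gtrsim\pi_\ell.$$
On this event $\langle f_{t+1},\mathbf 1_{[u]}\rangle_K=\sum_{i\le t}c_i\mathbf 1_{[u]}(x_i)=c_n$, while
$$|\langle f_\rho,\mathbf 1_{[u]}\rangle_K|=\frac1{\sigma_1}\Big|\int_{[u]}f_\rho\,d\rho_X\Big|\le\frac{\theta_\ell}{v_0}\le\frac a2.$$
The Cauchy--Schwarz inequality gives $\|f_{t+1}-f_\rho\|_K^2\ge a^2v_\ell/4$, which proves (\ref{tail}).
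\qed

\medskip
It remains to record the statistical lower bound. It is standard, and we include the argument because our outputs are bounded.

\begin{lemma}\label{lem:assouad}
Suppose that $K$ and $\rho_X$ give $\sigma_k=k^{-1/\beta+o(1)}$. Every estimator $\hat f$ based on $t$ samples satisfies $\sup_\rho\bE\|\hat f-f_\rho\|_K^2\ge t^{-\frac{2r-1}{2r+\beta}-o(1)}$, where $\rho$ ranges over the measures with marginal $\rho_X$ that satisfy Assumption \ref{a1} with $B=1$.
\end{lemma}
\begin{proof}
Let $N=\lceil t^{(\beta+\eps)/(1+s+\beta)}\rceil$. Use labels in $\{-1,1\}$ and the regression functions $\frac1{2\sqrt N}\sum_{k=N}^{2N-1}\pm\sigma_k^{s/2}\psi_k$, which are bounded by $\frac12$. If two sign vectors differ in one place, the corresponding laws of the sample have Kullback--Leibler divergence at most $\frac43t\sigma_N^{1+s}/N$, which tends to zero. By Assouad's lemma \cite[Theorem 2.12]{Tsybakov}, any estimator of the signs makes $\gtrsim N$ errors in expectation for some sign vector. Each error costs at least $\sigma_{2N}^s/(4N)$ in squared norm. The risk is thus $\gtrsim\sigma_{2N}^s$, and we let $\eps\to0$.
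\end{proof}

We can now finish the proof of Theorem \ref{thm2}. Part (a) shows that $b_p$ is attained. Part (b) excludes exponents above $\frac{1-\beta}p$, and Lemma \ref{lem:assouad}, applied to (\ref{diag}), excludes exponents above $\frac{2r-1}{2r+\beta}$. \qed

\section{Convergence Analysis for Sobolev Kernels}\label{sec:sobolev}

In this section $K$ is the kernel (\ref{sobolev}) and $\rho_X$ is uniform. Both saturation levels already appear for a constant target without noise.

\begin{proposition}\label{prop:bump}
Let $y\equiv f_\rho\equiv\sigma_0^r$ and $q=\frac{1-\beta}\beta$. If an append-only algorithm satisfies $\|f_{t+1}-f_\rho\|_{K,2p}^2=\mathcal O(t^{-b})$ with $0<b<2$, then $b\le q$ and $b\le\frac{2q}{2+q-1/p}$.
\end{proposition}
\begin{proof}
Since $f_\rho\ne0$, there is a first $n$ with $\bP\{c_n\ne0\}>0$. Fix a smooth function $\varphi$ supported in $(-\frac12,\frac12)^d$, with $\varphi(0)=1$ and $\int\varphi=0$. For $0<h\le1$, regard $\varphi_h=\varphi((\cdot-x_n)/h)$ as a function on the torus. The rapid decay of $\hat\varphi$ gives
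$$\|\varphi_h\|_K^2=\sum_k\sigma_k^{-1}h^{2d}|\hat\varphi(hk)|^2\lesssim h^{-dq}.$$
Since $\varphi_h$ is orthogonal to the constants in $\HK$, almost surely
\begin{equation}\label{bump}
\langle f_{t+1}-f_\rho,\varphi_h\rangle_K=c_n+\sum_{i=n+1}^tc_i\varphi_h(x_i).
\end{equation}
First take $h^d=\frac1{2t}$. Given $z_1,\dots,z_n$, the last sum vanishes with probability at least $\frac12$. Thus $0<\bE|c_n|\lesssim t^{(q-b)/2}$ for all large $t$, and $b\le q$.

Next, $c_iK_{x_i}=f_{i+1}-f_i$ and $\|K_x\|_K$ is a positive constant, so $(\bE|c_i|^{2p})^{1/(2p)}\lesssim i^{-b/2}$. For $i>n$, H\"older's inequality gives $\bE|c_i\varphi_h(x_i)|\lesssim i^{-b/2}h^{d(1-\frac1{2p})}$. By (\ref{bump}),
$$0<\bE|c_n|\lesssim t^{-b/2}\left(h^{-dq/2}+t\,h^{d(1-\frac1{2p})}\right).$$
For $h^d=t^{-2/(2+q-1/p)}$, both terms in parentheses equal $t^{q/(2+q-1/p)}$. This proves the second bound.
\end{proof}

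To match these bounds we measure the tracking error in a stronger norm. Fix $\nu\in(\beta,1)$ and put
$$\chi=\frac{1-\nu}\nu,\qquad\vartheta=\min\Big\{\chi,\frac1p\Big\},\qquad\gamma=\frac1{2\Tr(L^\nu)},\qquad\langle f,g\rangle_*=\sum_k\sigma_k^{\nu-2}\hat f(k)\overline{\hat g(k)}.$$
Write $h[k]=\sigma_k^{\nu/2-1}\hat h(k)$. Then
\begin{equation}\label{star}
\|h\|_*^2=\sum_k|h[k]|^2,\qquad\|h\|_K^2=\sum_k\sigma_k^{\nu\chi}|h[k]|^2,\qquad K_x[k]=\sigma_k^{\nu/2}e^{-2\pi{\rm i}k\cdot x},
\end{equation}
and $\|K_x\|_*^2=\frac1{2\gamma}$. For $0<\lambda\le1$, let $P$ be the projection onto the frequencies with $\sigma_k^\nu\ge\lambda$. On the range of $P$ define $A_xh=h-\gamma\langle h,K_x\rangle_*PK_x$. Expanding the square gives
\begin{equation}\label{starenergy}
\|A_xh\|_*^2\le\|h\|_*^2-\gamma\langle h,K_x\rangle_*^2.
\end{equation}
In the next two statements, $x_0',x_1',\dots$ are independent uniform points, and the constants do not depend on $\lambda$ or $n$.

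\begin{lemma}\label{lem:decay}
Let $h_0=Ph_0$ with $\|h_0\|_*=1$, and let $h_{l+1}=A_{x_l'}h_l$. Then
$$\sum_{l\ge0}\|h_l\|_{*,2p}\lesssim\lambda^{-1},\qquad\sum_{l\ge0}\|h_l\|_{K,2p}\lesssim\lambda^{\vartheta/2-1}.$$
\end{lemma}
\begin{proof}
All sums over $k$ run over the frequencies of $P$. Let $w_k=\gamma\sigma_k^\nu$, so that $w_k\ge\gamma\lambda$ and $\sum_kw_k\le\frac12$. Put $q_{l,k}=\bE|h_l[k]|^2$ and $D_l=\sum_kw_kq_{l,k}$. By (\ref{star}) and the orthogonality of the exponentials,
$$q_{l+1,k}=(1-2w_k)q_{l,k}+w_kD_l.$$
Summing over $k$ shows that $\sum_lD_l\le1$ and $\bE\|h_l\|_*^2\le e^{-\gamma\lambda l}$. Since $\|h_l\|_*\le1$ by (\ref{starenergy}), we get $\|h_l\|_{*,2p}\le e^{-\gamma\lambda l/(2p)}$, and the first claim follows.

Solving the recursion gives
$$D_l=\sum_kw_k(1-2w_k)^lq_{0,k}+\sum_{i<l}\kappa_{l-1-i}D_i,\qquad\kappa_l=\sum_kw_k^2(1-2w_k)^l.$$
We have $(l+1)w_k(1-2w_k)^l\le\frac12$, so $(l+1)\kappa_l\le\frac14$. Also $\sum_l\kappa_l\le\frac14$. Writing $l+1=(l-i)+(i+1)$, we obtain
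$$(l+1)D_l\le\tfrac12+\tfrac14+\tfrac14\max_{i<l}(i+1)D_i.$$
By induction, $D_l\le\frac1{l+1}$. Applying this bound conditionally from time $\lfloor l/2\rfloor$ gives $D_l\le\frac2{l+1}e^{-\gamma\lambda\lfloor l/2\rfloor}$.

Since $\vartheta\le\min\{\chi,1\}$ and $\|h_l\|_*\le1$, H\"older's inequality and (\ref{star}) give $\|h_l\|_K^2\le(\sum_k\sigma_k^\nu|h_l[k]|^2)^\vartheta$. As $p\vartheta\le1$, Jensen's inequality yields $\|h_l\|_{K,2p}\le(D_l/\gamma)^{\vartheta/2}$. Summing over $l$ proves the second claim.
\end{proof}

The next proposition shows how to add a prescribed trigonometric polynomial to the iterate, gradually over $n$ steps.

\begin{proposition}\label{prop:write}
Let $\Delta=P\Delta$ be deterministic. Set $W_0=H_0=0$ and, for $0\le i<n$,
$$c_i'=\gamma\langle W_i,K_{x_i'}\rangle_*,\qquad W_{i+1}=W_i-c_i'PK_{x_i'}+\frac\Delta n,\qquad H_{i+1}=H_i+c_i'(I-P)K_{x_i'}.$$
Then for $0\le i\le n$ we have $\sum_{l<i}c_l'K_{x_l'}=\frac in\Delta-W_i+H_i$, and
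$$\|W_i\|_{K,2p}\lesssim n^{-1}\lambda^{\vartheta/2-1}\|\Delta\|_*,\qquad\|H_i\|_{*,2p}\lesssim(n\lambda)^{-1/2}\|\Delta\|_*.$$
\end{proposition}
\begin{proof}
The identity follows by summing the recursions. Assume $\|\Delta\|_*=1$. Since $W_{i+1}=A_{x_i'}W_i+\Delta/n$, the function $nW_i$ is a sum of $i$ terms distributed as $h_0,\dots,h_{i-1}$ in Lemma \ref{lem:decay}, with $h_0=\Delta$. This gives the first bound, and also $\|W_i\|_{*,2p}\lesssim(n\lambda)^{-1}$.

By (\ref{starenergy}),
$$\frac{(c_i')^2}\gamma\le\|W_i\|_*^2-\Big\|W_{i+1}-\frac\Delta n\Big\|_*^2\le\|W_i\|_*^2-\|W_{i+1}\|_*^2+\frac2n\|W_{i+1}\|_*.$$
After summation, the $L^p$ norm of $\sum_{i<n}(c_i')^2$ is $\lesssim(n\lambda)^{-1}$. As a function of $x_i'$, the coefficient $c_i'$ contains only frequencies of $P$. Hence $c_i'(I-P)K_{x_i'}$ has conditional mean zero, and $H_i$ is a martingale. The second bound follows from (\ref{burk}).
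\end{proof}

\noindent{\bf Proof of Theorem \ref{thm3}}.
We have $b_p^{\rm Sob}<1$ and $\frac{2q}{2+q-1/p}=\frac{2(1-\beta)}{1+\beta-\beta/p}$. So Lemma \ref{lem:assouad} and Proposition \ref{prop:bump} exclude exponents above $b_p^{\rm Sob}$.

Let $0<b<b_p^{\rm Sob}$. Choose $\beta'\in(\beta,1)$ close to $\beta$, and put $\nu=\max\{\beta',1-s\}$, so that
\begin{equation}\label{choice}
b<\frac s{1+s+\beta'},\qquad b<\chi,\qquad b<\frac{2\chi}{2+\chi-\vartheta}.
\end{equation}
This is possible by continuity. Note that if $\nu=1-s$, then $\chi=\frac s{1-s}$ and the last two right-hand sides exceed $s$. Let $g_j$ be the auxiliary estimators of Section \ref{sec:append}, tuned to $\beta'$. By Lemma \ref{lem:pilot}, $\|g_j-f_\rho\|_{K,2p}\lesssim2^{-jb/2}$.

As before, set $F_1=0$ and $f_{t+1}=F_{\lfloor t/2\rfloor+1}$. For $n=2^j$ let $\lambda=n^{-b/\chi}$, and let $P_j$ be the corresponding projection. Run the recursion of Proposition \ref{prop:write} with $\Delta=P_j(g_j-F_n)$ and $x_i'=x_{2(n+i)}$, and set $F_{n+i+1}=F_{n+i}+c_i'K_{x_i'}$. The function $\Delta$ is determined before time $2n$. Hence the algorithm is append-only, the proposition applies conditionally, and
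\begin{equation}\label{epoch}
F_{n+i}=F_n+\tfrac in\Delta-W_i^{(j)}+H_i^{(j)},\qquad0\le i\le n.
\end{equation}

By (\ref{star}) and $\lambda^\chi=n^{-b}$,
\begin{equation}\label{bernstein}
\|P_jh\|_*\le n^{b/2}\|h\|_K,\qquad\|(I-P_j)h\|_K\le n^{-b/2}\|h\|_*.
\end{equation}
Put $a_j=n^{b/2}\|F_n-f_\rho\|_{K,2p}$. Then $\|\Delta\|_{*,2p}\lesssim1+a_j$, so for $0\le i\le n$,
\begin{equation}\label{small}
n^{b/2}\|W_i^{(j)}\|_{K,2p}+\|H_i^{(j)}\|_{*,2p}\lesssim\eps_j(1+a_j),\qquad\eps_j=n^{\frac{b(2+\chi-\vartheta)}{2\chi}-1}+n^{\frac{b-\chi}{2\chi}}.
\end{equation}
By (\ref{choice}), $\sum_j\eps_j<\infty$.

The ranges of the $P_j$ increase with $j$, so (\ref{epoch}) gives
$$F_{2n}-f_\rho=P_j(g_j-f_\rho)-W_n^{(j)}+(I-P_j)\sum_{l\le j}H^{(l)}_{2^l}-(I-P_j)f_\rho.$$
Since $s\ge1-\nu$, we have $\|(I-P_j)f_\rho\|_K^2\le\lambda^{s/\nu}\le n^{-b}$. Together with (\ref{bernstein}) and (\ref{small}), this shows that
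$$a_{j+1}\lesssim1+\sum_{l\le j}\eps_l(1+a_l).$$
By the discrete Gronwall inequality, $\sup_ja_j\lesssim1$. Finally, $H_i^{(j)}$ lies in the range of $I-P_j$, so (\ref{epoch})--(\ref{small}) give $\|F_{n+i}-f_\rho\|_{K,2p}^2\lesssim n^{-b}$ for all $0\le i\le n$, uniformly in $\rho$. Thus every exponent below $b_p^{\rm Sob}$ is attained.
\qed

\end{document}
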